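\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\textit{Proof. }}
\newcommand{\done}{\hfill$\square$\medskip}

\title{\bf How Many Bootstrap Means Disclose a Dataset? Replicate and Precision Thresholds in Targeted-Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated causal analyses protect patients by exchanging summaries in place of records. In a recent targeted-federated procedure, a site with $n$ records sends its covariate mean and $B$ bootstrap covariate means to the other sites, without the resampling weights. We determine how large $B$ must be for this message to disclose the records, as $n\to\infty$ and for a receiver with unlimited computing power. For unrounded means the answer is exactly $n$. If one covariate has rationally independent values, $n$ replicates identify every record with probability tending to one. For independent records with a Lipschitz density on the unit cube of fixed dimension $p$, $n-1$ replicates do not. When each mean of such records is reported with about $\alpha n$ bits in total, $\alpha>0$, there is an abrupt transition at the Poisson(1) entropy $h\approx1.8825$ bits. If $\alpha>h$, then $n\log^4n$ replicates locate all records with exponentially small error. If $\alpha<h$, polynomially many replicates reveal asymptotically nothing beyond a bounded number of sample moments, and for $p\ge2$ the number needed to locate all records within $n^{-6}$ is $\exp\{\Theta(n^{1/p}\log n)\}$.
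\end{abstract}

\section{INTRODUCTION}

Multi-site studies allow treatment effects to be estimated in populations that are too small to study at one institution. Since patient records usually cannot leave the site that holds them, these studies run on summary statistics. This practice presumes that the summaries do not determine the records. For one covariate mean the presumption is easy to accept. For a long list of means, each computed from a different resample of the same patients, it needs justification.

Such lists now arise in federated causal inference. Methods aimed at a target population send the target's covariate mean to the source sites, which use it to correct for covariate shift \cite{han}. Zhao et al.\ \cite{zhao} extended this approach to heterogeneous treatment effects and added a rule for screening out non-transportable sources. Their rule has the target transmit a matrix of $B$ bootstrap covariate means. They suggest $B$ between 150 and 300 and caution that leakage may grow with $B$, but do not quantify it. Classical reconstruction theory \cite{dn} does not settle the matter, because it assumes that the receiver knows which records enter each sum. Here every replicate brings a new vector of secret weights. Work on private resampling \cite{wca,cdk} studies deliberately randomized outputs. We ask how many \emph{ordinary} bootstrap means it takes to disclose the data.

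The closest earlier work is in cryptanalysis and random matrix theory. In the hidden subset sum problem, $n$ unknown numbers are to be recovered from sums with unknown binary weights. Nguyen and Stern \cite{ns} gave a heuristic lattice attack. Coron and Gini gave polynomial-time attacks, heuristically with order $n^2$ sums and provably with polynomially many \cite{cg}. Notarnicola and Wiese \cite{nw} proved that the lattice underlying the weights can be recovered from sums with at least of order $n^2$ bits, and Li et al.\ \cite{li} applied these attacks to federated gradients. Uniqueness of the weights is a question about short vectors in a random subspace. For independent signs, Xie \cite{xie}, improving on \cite{odl,kks}, recently showed that $n-1$ random vertices of the $n$-cube typically span no other vertices except their negatives. That proof uses the cokernel estimates of Nguyen and Wood \cite{wood}. When the summands are known, it is also understood that subset sums change behavior at the entropy of the weights \cite{in,merhav}. These results do not cover the dependent, unbounded weights of the bootstrap. Nor do they say what is learned about unknown summands at a precision too low to decode the weights.

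We answer the question in three regimes. Without rounding, the threshold is exactly $n$ replicates. With rounding, for a fixed number $p$ of continuous covariates, nearly linearly many replicates suffice when each carries more than about $1.8825\,n$ bits. Below that precision, and up to exponentially large $B$, the whole message can be simulated from the sample moments of degree $O(1+\log B/\log n)$. For $p\ge2$ and precision proportional to $n$, this leads to matching upper and lower bounds of order $n^{1/p}\log n$ on the logarithm of the number of replicates needed. The results concern the information in the message, and we make no claim that the attacks are computationally efficient.

Section 2 gives the model and the three theorems. Section 3 relates them to the federated protocol, and Section 4 describes what remains open. All proofs are in the Supplementary Material that follows the references.

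\section{METHODOLOGY}

\subsection{Basic setup}

The target site holds records $X_1,\dots,X_n\in\R^p$, which form the rows of a matrix $X$. For $z\in\R^n$ write $z\cdot X=\sum_iz_iX_i$. A bootstrap sample is described by its vector $w$ of multiplicities, which has the multinomial law
\[
\mu(w)=\frac{n!}{n^n\prod_iw_i!},\qquad w\in\Z_{\ge0}^n,\quad \sum_iw_i=n.
\]
The site draws $w^{(1)},\dots,w^{(B)}$ from $\mu$, independently of each other and of $X$, and sends the \emph{transcript}
\[
R=(\bar X,\bar X^{(1)},\dots,\bar X^{(B)}),\qquad \bar X=n^{-1}\one\cdot X,\quad \bar X^{(b)}=n^{-1}w^{(b)}\cdot X .
\]
In \cite{zhao}, the first entry serves the point estimate and the others serve source selection. At \emph{precision} $\nu$, each coordinate of $R$ is rounded down to a multiple of $2^{-\nu}$.

The receiver knows $n$ but not the weights. An \emph{attack} is any measurable, possibly randomized, function of $R$. The order of the records cannot be identified, so we measure error by
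\[
\dist(x,x')=\min_\sigma\max_i|x_i-x'_{\sigma(i)}|,
\]
where $\sigma$ ranges over permutations and $|\cdot|$ is the maximum norm. We use two assumptions.

\medskip
\textbf{Assumption 1} (One generic covariate) The $n$ values of the first covariate are linearly independent over $\mathbb Q$.

\textbf{Assumption 2} (Continuous covariates) The records are independent with a common density $f$ on $[0,1]^p$ that is Lipschitz on that cube. Neither $p$ nor $f$ depends on $n$.
\medskip

Assumption 1 concerns a fixed dataset and places no restriction on the other covariates, which may include diagnoses or other categorical variables. It holds almost surely for a random sample whose first covariate has no atoms, and in particular under Assumption 2. In our lower bounds the attack may know $f$.

\subsection{Reconstruction from unrounded means}

Suppose $B\ge n$. Let $U$ be the $n\times n$ matrix with rows $u_b=w^{(b)}-\one$, $b\le n$. The receiver observes $Y=UX$, whose rows are $n(\bar X^{(b)}-\bar X)$. Put
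\[
\cV=\Big\{v\in\Z^n:\ \min_bv_b\ge-1,\ \sum_b|v_b|\le n\Big\}.
\]
The attack has three steps. The first is the orthogonal lattice idea of \cite{ns}.

\medskip
\textbf{Step 1:} Find the integer vectors orthogonal to the first column of $Y$. Let $V\subset\R^n$ be their orthogonal complement.

\textbf{Step 2:} List the nonzero elements of $V\cap\cV$, in any order, as the columns of a matrix $\hat U$.

\textbf{Step 3:} Solve $\hat U\hat X=Y$ and $\one\cdot\hat X=n\bar X$.

\begin{theorem}\label{exact}
Suppose the transcript is not rounded.
\begin{enumerate}
\item[(i)] If $B\ge n$, then for every dataset satisfying Assumption 1, Steps 1--3 return $X$ up to the order of its rows with probability $1-o(1)$. The $o(1)$ term depends only on $n$.
\item[(ii)] If $B\le n-1$, then under Assumption 2 every attack has $\Pr\{\dist(\hat X,X)=0\}\le\exp\{-n^2+O(n\log n)\}$.
\end{enumerate}
\end{theorem}

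A receiver who was given the weights would need $n-1$ replicates, together with $\bar X$, to solve for $X$. Keeping the weights secret therefore delays exact disclosure by a single replicate. Moreover, one generic covariate exposes all the others, since they are resampled with the same weights.

\subsection{Disclosure from rounded means}

At precision $\nu$ a replicate carries $p\nu$ bits, while its weight vector has entropy $hn+o(n)$ bits, where
\[
h=\log_2e+e^{-1}\sum_{k\ge2}\frac{\log_2k!}{k!}\approx1.8825
\]
is the entropy of the Poisson(1) law. The next theorem describes what is disclosed when $p\nu$ is the smaller quantity. Let $M_K(X)$ be the vector of sample moments of $X$ of total degree at most $K$.

\begin{theorem}\label{sim}
Suppose Assumption 2 holds and $\limsup p\nu/n<h$. There are constants $c,C>0$ with the following property. Let $1\le B\le e^{cn}$ and $K=\lceil C\log(nB)/\log n\rceil$. Draw a fresh dataset $X'$ from the conditional law of $X$ given $M_K(X)$, and let $R'$ be its transcript. Then the total variation distance between the laws of $(X,R)$ and $(X,R')$ is $O(1/n)$.
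\end{theorem}

Because the approximation holds jointly with $X$, it applies to every inference about the data, including that of a receiver who already knows some records. Whatever can be done with the transcript can be done, up to $O(1/n)$ in probability, with $M_K(X)$ instead. For polynomial $B$, the degree $K$ is bounded.

To compare the two sides of the transition, let $B^*$ be the least $B$ for which some attack achieves $\dist(\hat X,X)\le n^{-6}$ with probability at least $1/2$. Any fixed exponent larger than $6$ gives the same result.

\begin{theorem}\label{rounded}
Suppose Assumption 2 holds and $p\nu/n\to\alpha\in(0,\infty)$. There are constants $c,C>0$ such that the following hold for large $n$.
\begin{enumerate}
\item[(i)] If $\alpha<h$ and $p\ge2$, then
\[
c\,n^{1/p}\log n\le\log B^*\le C\,n^{1/p}\log n .
\]
If $\alpha<h$ and $p=1$, then $\log B^*\ge cn$.
\item[(ii)] If $\alpha>h$, then $n-1\le B^*\le\lceil n\log^4n\rceil$. With $\lceil n\log^4n\rceil$ replicates, some attack has error at most $5n2^{-\nu}$ with probability $1-o(1)$.
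\end{enumerate}
Below each lower bound the best success probability tends to zero, and at each upper bound it tends to one.
\end{theorem}

The two regimes reflect different sources of information. Above the entropy, the typical values of a bootstrap mean occupy a sparse set of rounding cells, and the translations that nearly preserve this set reveal the differences $X_i-X_j$. Below the entropy, those values fill the cells smoothly. The receiver must then estimate about $np$ moments, the highest of degree about $n^{1/p}$, and each additional degree multiplies the number of replicates by a power of $n$.

\section{APPLICATION TO THE FEDERATED PROTOCOL}

The theorems identify numerical precision as a design parameter alongside $B$. Rounding at $\nu=\lceil\log_2n\rceil$ moves each transmitted mean by at most $1/n$, which is negligible relative to its sampling error of order $n^{-1/2}$. It requires no additional round of communication. Under Assumption 2 it places the protocol within Theorem \ref{sim}, so any polynomial number of replicates discloses only boundedly many moments.

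For orientation, a double-precision number has 53 significant bits, and $53p=hn$ at $n\approx28p$. This suggests that the sites of most concern are small cohorts with several continuous covariates stored at full precision, for which a few hundred replicates may also exceed $n$. The calculation is only a guide, since our theorems are asymptotic. They do not imply that the analysis in \cite{zhao} disclosed records. Its target cohort has 464 patients, more than the recommended number of replicates, and its covariates are discrete.

\section{DISCUSSION}

For continuous covariates, the protection offered by secret resampling weights depends on how many digits are sent. It amounts to one replicate for exact means and to at most a polylogarithmic factor above the Poisson entropy. Below that entropy it is superpolynomial. Theorem \ref{sim} is not a guarantee of differential privacy, since it averages over datasets and the moments themselves may be sensitive.

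Several questions remain. We have not treated the critical case $\alpha=h$, removed the logarithms in Theorem \ref{rounded}(ii), or given an upper bound in Theorem \ref{rounded}(i) for $p=1$. Purely discrete covariates and growing $p$ require other arguments. Finally, in \cite{zhao} each source returns $B$ bootstrap augmentation terms. These depend nonlinearly on the weights and involve treatments and outcomes, and their disclosure thresholds are unknown to us.

\section*{SUPPLEMENTARY MATERIAL}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Preliminaries}

Throughout, $n$ is large and ``w.h.p.'' means with probability $1-o(1)$. Constants may change from line to line, and symbols introduced after this section are local to their section. We record five elementary facts.

\textbf{(F1)} The law $\mu$ is that of $n$ independent Poisson(1) variables conditioned to have sum $n$. Hence the $\mu$-probability of an event is at most $e\sqrt n$ times its Poisson probability.

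\textbf{(F2)} For fixed $\gamma>0$, let $\cT=\{w:|\log_2\mu(w)+hn|\le\gamma n\}$. Then $|\cT|\le2^{(h+\gamma)n}$ and $\mu(\cT^c)\le e^{-c_0n}$ for some $c_0>0$. The second bound follows from (F1) and Cram\'er's bound, because $-\log_2\mu(w)=n\log_2e+\sum_i\log_2w_i!+O(\log n)$.

\textbf{(F3)} If $z\in\Z^n$ has sum zero, then $\mu(w+z\ge0)\le(2/3)^{|z|_1/2}$. Indeed, negative association of the multinomial \cite{jp} gives $\mu(w_i\ge k_i\text{ for all }i)\le\prod_i\mu(w_i\ge k_i)$, and $\mu(w_i\ge k)\le(2/3)^k$ for all integers $k\ge0$.

The last two facts use Assumption 2. Put $\delta=2^{-\nu}$. Rounding a mean amounts to reporting the \emph{cell} of the grid $n\delta\Z^p$ that contains $w\cdot X$.

\textbf{(F4)} If $z_1,\dots,z_k\in\Z^n$ are linearly independent, then $\Pr(\max_j|z_j\cdot X|\le t)\le(Ct^p)^k$. To see this, choose a nonzero $k\times k$ minor, which has absolute value at least one, and condition on the other records.

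\textbf{(F5)} For each weight vector $w$ and $0<\epsilon\le\delta$, the probability that $w\cdot X$ is within $\epsilon$ of a cell boundary is at most $C\epsilon/\delta$. This follows by conditioning on all records except one with $w_i\ge1$.

\subsection{Proof of Theorem \ref{exact}(i)}

We must show that the columns of $U$ are the only nonzero elements of $\cV$ in their span. As in \cite{xie}, the key is to bound the denominators of the coefficients of such an element. Lemma \ref{structure} adapts the Hal\'asz-type counting argument of \cite{nv}, with a sampling step as in \cite{cmmm}. Lemma \ref{torsion}(b) follows the row-by-row treatment of large primes in \cite{wood}.

The entries of $u=w-\one$ sum to zero, so $u\cdot a$ is unchanged when a constant is added to $a$. We regard coefficient vectors modulo constants and, unless stated otherwise, take $a_n=0$. Call a vector \emph{flat} if all but at most $\sqrt n$ of its entries are equal. Set
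\[
L=\exp(\log^3n),\qquad Q=\exp(\log^4n),\qquad\lambda=\log^2n,
\]
and fix a prime $\ell_0\in[Q/2,Q]$. Note that $|\cV|\le2^n\binom{2n}{n}\le8^n$.

If $\theta\in(\R/\Z)^n$ is not constant, then
\begin{equation}\label{atom}
\max_y\Pr(u\cdot\theta=y)\le7/8 .
\end{equation}
Indeed, choose $\theta_i\ne\theta_j$. With probability at least $1/4$ we have $w_i+w_j=1$. Given this and the other weights, $u\cdot\theta$ takes two distinct values with equal probability.

Let $\|\cdot\|$ denote distance to the nearest integer and put $N(\theta)=\min_c(\sum_i\|\theta_i-c\|^2)^{1/2}$. This function is subadditive. Since $\cos2\pi s\le1-8\|s\|^2$,
\[
|E e^{2\pi\mathrm i\,u\cdot\theta}|=\Big|n^{-1}\sum_je^{2\pi\mathrm i\theta_j}\Big|^n\le e^{-8N(\theta)^2}.
\]
For $\theta$ of order $q\in[2,Q]$, let $T(\theta)=\{t\in\Z/q\Z:N(t\theta)\le\lambda\}$. Fourier inversion gives
\begin{equation}\label{fourier}
\max_y\Pr(u\cdot\theta=y)\le\{|T(\theta)|+1/n\}/q .
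\end{equation}
Call such a $\theta$ \emph{structured} if $|T(\theta)|\ge2$. If $z\in\Z^n$ is not constant and $|z|\le\sqrt Q$, then $z/\ell_0$ is structured, because $1\in T(z/\ell_0)$.

\begin{lemma}\label{structure}
The following hold w.h.p. (a) No structured $\theta$ is annihilated by $n-2$ rows of $U$. (b) If $z\in\Z^n$, $|z|\le\sqrt Q$ and $Uz\in q\cV$ for an integer $1\le q\le n$, then $z$ is flat.
\end{lemma}

\pf We first count the $\theta$ of order $q$ that have $|T(\theta)|=\tau\ge2$ and no nonzero flat multiple. Let $k=\lfloor n^{1/5}\rfloor$ and let $S$ be the $k$-fold sumset of $T(\theta)$. Each $t\in S$ has $N(t\theta)\le k\lambda$, so $\sum_{i,j}\|t(\theta_i-\theta_j)\|^2\le4nk^2\lambda^2$. For nonempty $S'\subset S$ and $s\in q^{-1}\Z/\Z$, let $\psi_{S'}(s)$ be the average of $\|ts\|^2$ over $t\in S'$. Since $400k^2\lambda^2\le\sqrt n$, averaging shows that for some $j$,
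\begin{equation}\label{most}
\psi_{S'}(\theta_i-\theta_j)\le1/100\quad\text{for all but at most $\sqrt n$ indices }i.
\end{equation}
Also, $\psi_{S'}(s)\le1/40$ implies that the average of $\cos2\pi ts$ over $S'$ is at least $1/2$.

Take $S'$ to be the stabilizer of $S$, which lies in $S$ because $0\in S$. A character with nonzero average over a subgroup is trivial on it. Thus \eqref{most} makes $t\theta$ flat for every $t$ in the stabilizer, which must therefore be trivial. Kneser's theorem \cite[Section 5.1]{tv} says that a $k$-fold sumset of a $\tau$-element set with trivial stabilizer has at least $k\tau-k+1$ elements. Hence $|S|\ge k\tau/2$. By Parseval's identity, $\{s:\psi_S(s)\le1/40\}$ has at most $4q/|S|\le8q/(k\tau)$ elements.

By Hoeffding's inequality, there is a list of $O(\log Q)$ elements of $S$ whose average $\tilde\psi$ approximates $\psi_S$ within $1/200$ at every $s$. The set $\{\tilde\psi\le1/50\}$ lies between $\{\psi_S\le1/100\}$ and $\{\psi_S\le1/40\}$. There are $e^{o(n)}$ choices for the list, for $j$, and for the exceptional coordinates in \eqref{most} and their values. The number of $\theta$ under consideration is thus at most $e^{o(n)}\{8q/(k\tau)\}^n$.

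By \eqref{fourier}, each of them has prescribed inner products with $n-2$ given rows with probability at most $Q^2(2\tau/q)^n$. Sum over $\theta$, $q$, $\tau$, the choice of rows, and at most $n8^n$ prescribed right-hand sides, including zero. The total is $e^{o(n)}(128/k)^n=o(1)$.

This proves (b): if $z$ is not flat, then $z/\ell_0$ is structured and, $\ell_0$ being prime, has no nonzero flat multiple. For (a) it remains to exclude those $\theta$ that have a nonzero flat multiple. That multiple is annihilated by the same rows. There are $e^{o(n)}$ flat vectors of order at most $Q$, so \eqref{atom} bounds the probability by $e^{o(n)}(7/8)^{n-2}$. \done

We next need a dichotomy for $a\in\mathbb F_\ell^n$ or $a\in\R^n$. Call an index set $F$ \emph{dissociated} if the $2^{|F|}$ subset sums of $(a_i)_{i\in F}$ are distinct or, in the real case, more than $1/L$ apart. Call $a$ \emph{spread} if it has a dissociated set of size $r=\lceil20\log n\rceil$.

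Suppose $a$ is spread. A Poisson(1) variable lies in $\{0,1\}$ with probability $2/e$, and is then uniform there. Condition on the weights outside $F$ and on those in $F$ that exceed one. If $J$ weights remain, a given value has probability at most $2^{-J}$, and $E2^{-J}=(1-1/e)^r$. By (F1),
\begin{equation}\label{spread}
\Pr(u\cdot a=0)\le n^{-8}\ \text{ over }\mathbb F_\ell,\qquad
\Pr\{|u\cdot a|\le1/(2L)\}\le n^{-8}\ \text{ over }\R .
\end{equation}
If $a$ is not spread, take a maximal dissociated set $F$, so that $|F|<r$. Maximality gives
\begin{equation}\label{compress}
a=\Gamma a_F\quad\text{(up to an error of at most $1/L$ per entry in the real case)},
\end{equation}
where $\Gamma$ has entries in $\{0,\pm1\}$, is the identity on the rows in $F$, and has last row zero. The entries of $U\Gamma$ are at most $2n$ in absolute value. Its minors are therefore bounded by $H=r!(2n)^r=\exp\{O(\log^2n)\}$.

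\begin{lemma}\label{torsion}
The following hold w.h.p. (a) The first $n-1$ rows of $U$ are linearly independent, and $|a|\le2L|Ua|_1$ for all real $a$ with $a_n=0$. (b) $U$ has rank $n-1$ modulo every prime $\ell>L$. (c) Every $\theta\in(\R/\Z)^n$ with $\theta_n=0$ and $U\theta=0$ has order at most $n$.
\end{lemma}

\pf (a) For $j\le n-1$, let $U'$ consist of the first $n-1$ rows other than $u_j$. Choose $a=a^{(j)}$, depending only on $U'$, with $U'a=0$, $a_n=0$ and $|a|=1$. Suppose it is not spread. Then \eqref{compress} gives $|a_F|\ge1/(2r)$ and $|U'\Gamma a_F|\le2n/L$. If $U'\Gamma$ had full column rank, Cramer's rule would give $|a_F|\le2nrH/L$, which is impossible. So $U'\Gamma y=0$ for a nonzero integer vector $y$ with $|y|\le H$. Then $\Gamma y/\ell_0$ is structured and annihilated by $U'$, contrary to Lemma \ref{structure}(a).

Thus w.h.p.\ every $a^{(j)}$ is spread and, by \eqref{spread}, satisfies $|u_j\cdot a^{(j)}|>1/(2L)$. The vectors $a^{(j)}/(u_j\cdot a^{(j)})$ form a basis dual to $u_1,\dots,u_{n-1}$, and each has norm at most $2L$. This proves (a).

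(b) Condition on the matrix $U_j$ of the first $j\le n-1$ rows, and suppose it has rank $j$ over $\mathbb Q$. A prime modulo which its rank is smaller divides a fixed nonzero minor of size at most $(2n)^n$. There are at most $n^2$ such primes. For each such $\ell>L$, comparison of dimensions gives $a\in\mathbb F_\ell^n$ with $U_ja=0$ that is not the reduction of an integer kernel vector.

This $a$ is spread. Otherwise $a=\Gamma a_F$, and $U_j\Gamma$ has the same rank over $\mathbb Q$ and $\mathbb F_\ell$ because $\ell>H$. Its integer kernel is a primitive lattice and hence reduces onto its kernel modulo $\ell$. So $a_F$, and with it $a$, would lift to an integer kernel vector.

By \eqref{spread} and a union bound over $j$ and these primes, the following holds except with probability $n^{-5}$. Whenever $U_j$ has rank $j$ over $\mathbb Q$ but smaller rank modulo some $\ell>L$, the next row increases the rank modulo $\ell$. On the event in (a), induction then shows that $U_j$ has rank at least $j-1$ modulo $\ell$ for all $j\le n$. Take $j=n$.

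(c) By (a) the order of $\theta$ is finite, and by (b) its prime factors are at most $L$. If the order exceeds $n$, some multiple of $\theta$ has order $q\in(n,nL]$. The group generated by that multiple has $\varphi(q)$ elements of order $q$, where $\varphi$ is Euler's function. All are annihilated by $U$, and by Lemma \ref{structure}(a) none is structured. By \eqref{fourier}, the expected number of unstructured vectors of order $q$ annihilated by $U$ is at most $q^{n-1}\{(1+1/n)/q\}^n\le e/q$. Markov's inequality bounds the remaining failure probability by $\sum_{q>n}e/\{q\varphi(q)\}$. This tends to zero because $\varphi(q)\ge\sqrt{q/2}$. \done

\noindent\textit{Completion of the proof.} Work on the events of both lemmas, and let $v=Ua\in\cV$ with $a_n=0$. By Lemma \ref{torsion}, $qa$ is an integer vector for some $q\le n$, and $|qa|\le2n^2L\le\sqrt Q$. By Lemma \ref{structure}(b) it is flat. After its common value is subtracted, $a$ belongs to a fixed family of $e^{o(n)}$ vectors, each with at most $\sqrt n$ nonzero entries. We claim that every member other than $0,e_1,\dots,e_n$ satisfies
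\begin{equation}\label{reject}
\Pr(u\cdot a\in\{-1,0,1,2,\dots\})\le1-c
\end{equation}
for an absolute constant $c>0$.

If $a\notin\Z^n$, this is \eqref{atom}. Otherwise, $\xi=u\cdot a$ is a sum of $n$ independent centered draws from the entries of $a$. Its variance is $\sigma^2=\sum_i(a_i-\bar a)^2\ge\frac12\sum_ia_i^2$, and $E\xi^4\le4\sigma^4$. H\"older's inequality gives $E|\xi|\ge\sigma/2$, so
\[
\sigma/4\le E\max(-\xi,0)\le1+\sigma\Pr(\xi<-1)^{1/2}.
\]
If $\sigma\ge8$, it follows that $\Pr(\xi<-1)\ge1/64$. If $\sigma<8$, the nonzero entries of $a$ form one of finitely many patterns, and the weights on the support converge to independent Poisson variables. When some $a_i<0$, a large fixed value of $w_i$ and zero weights on the rest of the support give $\xi<-1$. When $a\ge0$, we have $\sum_ia_i\ge2$, and zero weights on the support give $\xi<-1$. This proves \eqref{reject}.

A union bound over the family, at cost $e^{o(n)}(1-c)^n$, shows that w.h.p.\ every nonzero element of $\cV$ in the column space is a column of $U$. Conversely, the entries of a column are independent centered Binomial$(n,1/n)$ variables, with mean absolute value less than $3/4$. By Bernstein's inequality, w.h.p.\ all columns lie in $\cV$. They are distinct and nonzero because the kernel of $U$ consists of the constant vectors.

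All these events concern $U$ alone. Under Assumption 1, an integer vector $c$ is orthogonal to the first column of $Y$ exactly when $c^\top U=0$. So Step 1 finds the column space of $U$, Step 2 finds $U$ up to column order, and Step 3 has the correspondingly reordered $X$ as its unique solution. \done

\subsection{A lower bound for polynomial summaries, and proof of Theorem \ref{exact}(ii)}

The following lemma uses integration by parts, in the manner of the van Trees inequality.

\begin{lemma}\label{fiber}
Under Assumption 2, let $M:\R^{np}\to\R^D$ be a polynomial map of degree at most $n$, with $D<np$. Every possibly randomized estimator $\hat X$ based on $M(X)$ satisfies $\Pr\{\dist(\hat X,X)\le r\}\le Cn^5r$ for all $r>0$, where $C$ depends only on $p$ and $f$.
\end{lemma}

\pf Condition on any external randomness. A measurable function of $M(X)$ is a limit in probability of smooth ones. It therefore suffices to bound the probability of $\mathcal E=\{\dist(\hat X,X)\le2r\}$ for smooth $\hat X$.

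Index the $np$ scalar coordinates by $j$, and let $\Pi(x)$ be the orthogonal projection onto the kernel of the Jacobian of $M$. Let $J$ consist of a maximal set of generically independent rows of the Jacobian. Then $\Pi=I-J^\top(JJ^\top)^{-1}J$ almost everywhere. Its entries are rational functions of degree $O(n^2)$ bounded by one. On almost every line parallel to an axis, they are therefore smooth and have total variation $O(n^2)$. Also $\operatorname{tr}\Pi\ge np-D\ge1$.

If coordinate $j$ belongs to covariate $c(j)$, define
\[
G_j(x)=\sum_{i=1}^n\arctan\frac{x_j-\hat X_{i,c(j)}(M(x))}{r}.
\]
Then $|G_j|\le2n$. The gradient $\nabla G_j$ is $\gamma_je_j$ plus a vector in the row space of the Jacobian, where $\gamma_j\ge0$ everywhere and $\gamma_j\ge1/(5r)$ on $\mathcal E$. Consequently
\[
\frac{\Pr(\mathcal E)}{5r}\le E\sum_j\gamma_j\Pi_{jj}=\sum_{j,k}E(\Pi_{jk}\,\partial_kG_j).
\]
Integrate each term by parts in coordinate $k$. As $f$ is bounded and Lipschitz, each term, including its boundary contribution, is $O(n\cdot n^2)$. There are $(np)^2$ terms. \done

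For Theorem \ref{exact}(ii), we may assume that $B=n-1$ and that the attack is deterministic. It observes $WX$, where $W$ has rows $\one,w^{(1)},\dots,w^{(n-1)}$. If $W$ is singular, Lemma \ref{fiber} with $r\to0$ shows that exact recovery has conditional probability zero.

For nonsingular $W$ and a row permutation $\sigma$, put $E_{W,\sigma}=\{y\in[0,n]^{np}:\sigma\hat X(y)=W^{-1}y\}$. For fixed $\sigma$ these sets are disjoint up to null sets, because $W^{-1}y=W'^{-1}y$ defines a proper subspace when $W\ne W'$. Since $|\det W|\ge1$, the density of $WX$ is at most $(\sup f)^n$. Each $W$ has probability at most $(n!/n^n)^{n-1}$. The success probability is thus at most
\[
n!\,(\sup f)^n\,n^{np}\,(n!/n^n)^{n-1}=\exp\{-n^2+O(n\log n)\}.\qquad\square
\]

\subsection{Proof of Theorem \ref{sim}}

Put $N=nB$ and $\epsilon=\delta/N$, and let $g$ be the uniform density on $[-\epsilon,\epsilon]^p$. Let $\mathcal L_x$ be the law of $w\cdot x$. The datasets $X$ and $X'$ have the same law and the same sample mean. By (F5), adding independent noise with density $g$ to each bootstrap sum changes either transcript with probability $O(1/n)$. It therefore suffices to prove $E\|(\mathcal L_X-\mathcal L_{X'})*g\|_1=O(1/N)$.

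Choose $\gamma$ with $\limsup p\nu/n<h-3\gamma$, and set $\Phi_x(t)=\sum_{w\in\cT}\mu(w)e^{\mathrm it^\top(w\cdot x)}$. By (F2), the omitted weights have mass at most $N^{-p-2}$ if $c$ is small. The measures involved are supported on a set of volume $O(n^p)$. By the Cauchy--Schwarz inequality and Plancherel's identity, it is enough to show
\begin{equation}\label{ltwo}
E\int|\Phi_X(t)-\Phi_{X'}(t)|^2|\hat g(t)|^2\,dt=O(N^{-p-2}).
\end{equation}

\textit{High frequencies.} Let $\vartheta(t)=\sup_{k\in\Z\setminus\{0\}}|\hat f(kt)|$. Since $f$ is a density on the cube, $\vartheta(t)\le\exp\{-c_1\min(|t|^2,1)\}$ for some $c_1>0$, and $\vartheta(t)\to0$ as $|t|\to\infty$. At most $\binom nm\binom{n+m}m$ weight vectors differ from a given one in at most $m$ places. Fix $\eta>0$ so that this is at most $2^{\gamma n}$ for $m=\lfloor\eta n\rfloor$. Separating such pairs from the rest gives
\[
E|\Phi_X(t)|^2=\sum_{w,w'\in\cT}\mu(w)\mu(w')\prod_i\hat f\{(w_i-w'_i)t\}\le2^{-(h-2\gamma)n}+\vartheta(t)^{\eta n}.
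\]
The same bound holds for $X'$. Outside a fixed cube, $\vartheta(t)^\eta\le2^{-h}$. Put $\tau^2=(p+2)\log N/(c_1\eta n)$, which is at most one if $c$ is small. We have $|\hat g|\le1$ and $\int|\hat g|^2=O(\epsilon^{-p})$. Hence the region $|t|\ge\tau$ contributes to \eqref{ltwo} at most a constant times
\[
2^{-(h-2\gamma)n}\epsilon^{-p}+e^{-c_1\eta n\tau^2}\le N^p2^{-\gamma n}+N^{-p-2}.
\]
This is $O(N^{-p-2})$ for small $c$.

\textit{Low frequencies.} The characteristic function of $\mathcal L_x$ is $\phi_x^n$, where $\phi_x(t)=n^{-1}\sum_je^{\mathrm it^\top x_j}$. The moments of $X$ and $X'$ agree through degree $K$, and $\tau/K=O\{(\log n/n)^{1/2}\}$. For $|t|\le\tau$, Taylor's theorem gives
\[
|\phi_X(t)^n-\phi_{X'}(t)^n|\le2n\frac{(p\tau)^{K+1}}{(K+1)!}\le2n\Big(\frac{ep\tau}K\Big)^{K+1}\le2n^{1-K/3}.
\]
The last expression is $O(N^{-p-2})$ when the constant defining $K$ is large. Since $|\Phi_x-\phi_x^n|\le N^{-p-2}$, this proves \eqref{ltwo}. \done

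\subsection{Proof of Theorem \ref{rounded}(i)}

\textit{Lower bound.} Suppose $p\ge2$ and $\log B\le cn^{1/p}\log n$, or $p=1$ and $\log B\le cn$. For small $c$, Theorem \ref{sim} applies and its degree satisfies $(K+1)^p<n$. An attack applied to $R'$ is a randomized function of $M_K(X)$. By Lemma \ref{fiber} it achieves error $n^{-6}$ with probability $O(1/n)$. By Theorem \ref{sim}, the same is true when it is applied to $R$.

\textit{Upper bound.} We use a stable form of the multivariate Prony method \cite{kunis}. Let $K=O(n^{1/p})$ be the least integer with $\binom{K+p}p\ge n$. For each $i$ choose a polynomial $P_i$ of degree at most $K$, depending only on the other records, that vanishes on them and has supremum norm one on the cube. The Remez inequality of \cite{bg} states that
\[
\sup_{[0,1]^p}|P|\le\{4p/\operatorname{vol}(A)\}^K\sup_A|P|
\]
for polynomials $P$ of degree at most $K$ and measurable $A\subset[0,1]^p$ of positive volume. Hence $|P_i|<\frac12(4pn^2)^{-K}$ only on a set of volume at most $n^{-2}$, and w.h.p.\ no $X_i$ lies in its set. The polynomials $L_i=P_i/P_i(X_i)$ then satisfy $L_i(X_j)=1\{i=j\}$. By Markov's inequality for derivatives of polynomials, their coefficients and Lipschitz constants are $n^{O(K)}$. Define
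\[
\Psi(y)=\Big\{1-\sum_iL_i(y)\Big\}^2+\sum_i|y-X_i|_2^2\,L_i(y)^2 .
\]
This polynomial has degree at most $2K+2$ and vanishes on the records. At any $y$, either its first term is at least $1/4$ or some $|L_i(y)|\ge1/(2n)$. Thus $\Psi(y)\ge\min_i|y-X_i|^2/(4n^2)$ on the cube.

Suppose a dataset $x'$ in the cube matches the moments of $X$ through degree $2K+2$ within $\kappa=n^{-C_2K}$. Then $\sum_j\Psi(x'_j)$ and all $|\sum_jL_i(x'_j)-1|$ are at most $\kappa n^{O(K)}$. The first bound puts every $x'_j$ within $\sqrt\kappa\,n^{O(K)}$ of a nearest record. For large $C_2$, the second then shows that each record is assigned $1+o(1)$ of the $x'_j$, hence exactly one. So $\dist(x',X)\le n^{-6}$.

It remains to estimate these moments. Let $m(t)=n^{-1}\sum_ie^{t^\top X_i}$ and $\hat G(t)=B^{-1}\sum_be^{nt^\top Y_b}$, where $Y_b$ is the $b$th rounded bootstrap mean. On the complex polydisc $|t|\le1/(2pn)$, both $\hat G$ and $m^n$ lie within $e^{1/2}-1<1$ of one, and
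\[
E|\hat G(t)-m(t)^n|\le C(B^{-1/2}+\delta).
\]
The principal $n$th root is analytic and Lipschitz on that disc, so the same bound holds for $E|\hat G(t)^{1/n}-m(t)|$. By Cauchy's formula, the derivatives of $\hat G^{1/n}$ at zero estimate the required moments with expected total error $n^{O(K)}(B^{-1/2}+\delta)$.

Since $p\ge2$, we have $K\log n=o(n)$, while $\delta$ is exponentially small because $\alpha>0$. Taking $B=n^{C_3K}$ with $C_3$ a large integer makes the error at most $\kappa/2$ w.h.p. The attack returns any dataset in the cube whose moments are within $\kappa/2$ of the estimates. \done

\subsection{Proof of Theorem \ref{rounded}(ii)}

If $B\le n-2$, then given the weights the transcript is a function of fewer than $np$ linear forms. Lemma \ref{fiber} gives the lower bound.

Now take $B=\lceil n\log^4n\rceil$. Let $x$ be $X$ rounded down to the grid of mesh $\delta/n^3$. By (F5), w.h.p.\ $x$ and $X$ have the same transcript, so we analyze the transcript of $x$. Write $P_{x'}$ for the law of the cell containing $w\cdot x'$. A \emph{candidate} is a grid dataset in the cube that has the reported sample mean and whose records are at least $n^{-3}$ apart. W.h.p.\ $x$ is a candidate. The attack returns a candidate of maximum likelihood.

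\medskip
\textbf{Step 1: Properties of the true data.} Fix $\gamma$ with $h+\gamma<\alpha$ and an integer $k$ with $(k-1)\alpha-k(h+\gamma)>2$. Put $\rho=2n\delta$, so that $\rho^p=2^{-\alpha n+o(n)}$. We show that w.h.p.\ $x$ has the following properties.
\begin{enumerate}
\item[(P1)] $|z\cdot x|>3\rho$ for all $z\in\Z^n$ with $0<|z|_1\le\log^2n$.
\item[(P2)] $\mu\{w:|(w+w'-2\one)\cdot x|\le n^2\rho\text{ for some }w'\in\cT\}\le1/2$.
\item[(P3)] For all $d\in\R^p$ and $l\ge0$, the set $G$ of $w$ for which some $w'\in\cT$ has $|w'-w|_1>l$ and $|(w'-w)\cdot x-d|\le\rho$ satisfies
\[
\mu(G)\le2(2n+1)^k(2/3)^{l/2}+2^{1-n/k}.
\]
\end{enumerate}
Replacing $X$ by $x$ changes each linear form used here by less than $\rho$, so (F4) applies with a larger constant. Property (P1) is a union bound over $e^{o(n)}$ vectors. For (P2), all but $o(1)$ of the mass of $\mu$ has $\max_iw_i\ge3$, in which case $w+w'-2\one\ne0$. The expected measure in (P2) is therefore at most $o(1)+C|\cT|(n^2\rho)^p=o(1)$.

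For (P3), call a $k$-tuple of weight vectors $(w^1,\dots,w^k)$ \emph{exceptional} if there are affinely independent $z_1,\dots,z_k$ with $w^j+z_j\in\cT$ and $|(z_j-z_1)\cdot x|\le2\rho$ for all $j$. A fixed tuple is exceptional with probability at most $|\cT|^k(C\rho^p)^{k-1}\le2^{-2n}$. So w.h.p.\ the exceptional tuples have $\mu^{\otimes k}$-measure at most $2^{-n}$.

On this event, fix $d$ and $l$, and choose one admissible difference $z(w)=w'-w$ for each $w\in G$. By (F3), each value of $z(w)$ has measure at most $(2/3)^{l/2}$. An affine subspace of dimension less than $k$ contains at most $(2n+1)^k$ possible values. Suppose $\mu(G)\ge2(2n+1)^k(2/3)^{l/2}$. Choose $w^1,\dots,w^k\in G$ successively, each difference avoiding the affine span of the earlier ones. This produces exceptional tuples of measure at least $\{\mu(G)/2\}^k$. Hence $\mu(G)\le2^{1-n/k}$, proving (P3).

Fix such an $x$. Let $A$ be the set of cells containing some $w'\cdot x$ with $w'\in\cT$, so that $P_x(A^c)\le e^{-c_0n}$. Let $A_d$ be the set of cells whose translate by $d$ meets a cell of $A$. If $w\cdot x$ lies in a cell of $A_d$, then $|(w'-w)\cdot x-d|\le\rho$ for some $w'\in\cT$. We obtain two consequences.
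\begin{enumerate}
\item[(C1)] If $P_x(A_d)\ge e^{-\sigma}$ with $\log n\le\sigma\le n/\sqrt{\log n}$, then $|d-\zeta\cdot x|\le\rho$ for some $\zeta\in\Z^n$ with $|\zeta|_1\le C\sigma$.
\item[(C2)] If $P_x(A_d)\ge1/2$, then $|d-(x_i-x_j)|\le\rho$ for some $i,j$.
\end{enumerate}
For (C1), use (P3) with $l=C\sigma$. For (C2), use it with $l=\frac12\log^2n$. By (P1), only one difference $z$ with $|z|_1\le l$ can satisfy $|z\cdot x-d|\le\rho$. It has sum zero and $\mu(w+z\ge0)\ge1/2-o(1)>4/9$, so (F3) forces $|z|_1\le2$.

\medskip
\textbf{Step 2: A candidate with nearly the right law is nearly right.} Suppose $P_{x'}$ is within $10^{-3}$ of $P_x$ in total variation. Let $\mathcal E$ be the set of $w$ for which $w\cdot x'$ lies in a cell of $A$. Then $\mu(\mathcal E^c)\le0.0011$. For $i\ne j$ we have $\mu(v-e_i+e_j)=\mu(v)v_i/(v_j+1)$ and $E_\mu v_i^2\le2$. The Cauchy--Schwarz inequality gives
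\[
\mu(w_j\ge1,\ w+e_i-e_j\in\mathcal E)\ge0.63-(2\times0.0011)^{1/2}>0.58 .
\]
For $d=x'_i-x'_j$ this means $P_{x'}(A_d)>0.58$, and hence $P_x(A_d)>1/2$. By (C2) and the separation of $x'$, the difference $x'_i-x'_j$ is within $\rho$ of $z_{ij}\cdot x$, where $z_{ij}=e_a-e_b$ for some $a\ne b$.

By (P1), $z_{i1}-z_{j1}=z_{ij}$ for distinct $i,j\ge2$. Thus the $n-1$ vectors $z_{i1}$ are distinct, and any two share their positive index or their negative index. Pairwise intersecting edges of a bipartite graph form a star, so all of them share the same positive index or the same negative index. After relabeling, $|x'_i-(c\pm x_i)|\le\rho$ for all $i$, with a common sign and a common $c\in\R^p$.

The sample means agree within $\delta$. Hence either $|x'_i-x_i|\le2\rho+\delta$ for all $i$, or $|x'_i-(2\bar x-x_i)|\le2\rho+\delta$ for all $i$. In the second case, $\mathcal E$ is contained in the set in (P2), which is impossible. In the first, $\dist(x',X)\le5n\delta$.

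\medskip
\textbf{Step 3: Few candidates have a law that overlaps the true one.} Let $\mathcal A(x')=\sum_y\{P_x(y)P_{x'}(y)\}^{1/2}$ be the Hellinger affinity. We claim that
\begin{equation}\label{count}
\#\{x':\mathcal A(x')\ge e^{-s}\}\le\exp(Cns\log^2n)\qquad\text{for all }s\ge\log n .
\end{equation}
The grid has $e^{O(n^2)}$ points, so we may assume $s\le n/\log^2n$.

Suppose $\mathcal A(x')\ge e^{-s}$, and let $\omega=\min(P_x,P_{x'})1_A$. By the Cauchy--Schwarz inequality, its mass is at least $e^{-2s}/2-e^{-c_0n}\ge e^{-3s}$. Put $g(w)=\omega(y)/P_{x'}(y)$, where $y$ is the cell of $w\cdot x'$. Then $0\le g\le1$ and $E_\mu g\ge e^{-3s}$.

Take any set $I$ of $m=\lceil9s\rceil$ indices. Draw $w$ from $\mu$, and obtain $\tilde w$ by redrawing the coordinates in $I$ conditionally on the others. By Jensen's inequality, $Eg(w)g(\tilde w)\ge e^{-6s}$. Let $p_j$ be the Poisson$(m)$ probability of $j$. Given that the coordinates in $I$ sum to $j$, each configuration has probability at most $e^{-m}/p_j$. By (F1), that sum has probability at most $e\sqrt n\,p_j$. Therefore
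\[
\Pr(w=\tilde w)\le e\sqrt n\,(n+1)e^{-m}\le e^{-6s}/2 .
\]
Some nonzero $z$ supported on $I$, with $|z|\le n$, consequently satisfies
\[
E[g(w)g(\tilde w)1\{\tilde w=w+z\}]\ge\tfrac12e^{-6s}(2n+1)^{-m}\ge e^{-Cs\log n}.
\]
When $g(w+z)>0$, the cell of $w\cdot x'$ belongs to $A_d$ for $d=z\cdot x'$. The left side is thus at most $\omega(A_d)\le P_x(A_d)$. By (C1),
\begin{equation}\label{relation}
|z\cdot x'-\zeta\cdot x|\le\rho\quad\text{for some }\zeta\in\Z^n\text{ with }|\zeta|_1\le Cs\log n .
\end{equation}

As $I$ varies, these vectors $z$ span a subspace that meets every $m$-dimensional coordinate subspace nontrivially. Its dimension therefore exceeds $n-m$. Choose a basis among them and complete it with fewer than $m$ coordinate vectors. The dataset $x'$ is determined by this basis and its products with the basis vectors. For each $z$ there are $\exp\{O(s\log^2n)\}$ choices of $(z,\zeta)$, and then $n^{O(1)}$ grid values of $z\cdot x'$ compatible with \eqref{relation}. Each added coordinate vector and its record contribute $e^{O(n)}$ choices. Multiplying proves \eqref{count}.

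\medskip
\textbf{Step 4: Likelihood comparison.} By Markov's inequality for the square root of the likelihood ratio, a candidate $x'$ has likelihood at least that of $x$ with probability at most $\mathcal A(x')^B$. Candidates farther than $10^{-3}$ from $P_x$ in total variation have $\mathcal A(x')\le1-c$. Group them according to $\mathcal A\ge1/n$ or $e^{-s-1}\le\mathcal A<e^{-s}$, for $s=\log n,\log n+1,\dots$. By \eqref{count}, their total contribution is at most
\[
e^{Cn\log^3n}(1-c)^B+\sum_s\exp\{Cn(s+1)\log^2n-sB\}=o(1).
\]
So w.h.p.\ the selected candidate satisfies the hypothesis of Step 2, and its error is at most $5n2^{-\nu}$. \done

\end{document}
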